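# From slow to signed underrelaxation: solving nondegenerate analytic convex programs to high accuracy by block action projections, without dual variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods for convex constrained optimization that keep a single vector and act on one block at a time, by a relaxed projection or a gradient step. The objective blocks are affine functions or squared distances, and the problem is assumed analytic and nondegenerate at its solution. With three or more blocks and relaxation parameters in $[0,2]$, accuracy $\varepsilon$ can require order $\varepsilon^{-1/2}$ steps, however the blocks and parameters are chosen. With small parameters of both signs, we construct schedules, independent of the data, that reach accuracy $\varepsilon$ in $\exp(O((\log\log(1/\varepsilon))^2))$ steps. This holds for a fixed number of blocks, once $\varepsilon$ is below a threshold that depends on the problem and the starting point.

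*Keywords:* projection methods; constrained optimization; underrelaxation; product formulas

## 1. Introduction

Our subject is the problem

$$
\text{minimize } f(x):=\sum_{l=1}^m f_l(x)\qquad\text{subject to } x\in\bigcap_{i=1}^n C_i, \tag{1}
$$

where $m\ge1$, $n\ge 0$, and the $C_i\subset\mathbb R^p$ are closed convex sets. Each $f_l$ is either affine or half the squared distance to a nonempty closed convex set. Other convex objectives can be put in this form through their epigraphs (Section 2.1).

Write $d_S$ for the distance to $S$, and define the *blocks* $F_l:=f_l$ and $F_{m+i}:=\frac12d_{C_i}^2$. A block action method without auxiliary variables has the form

$$
x_{k+1}=x_k-\lambda_k\nabla F_{j_k}(x_k). \tag{2}
$$

For a squared distance, this step is a relaxed projection. We call the list of pairs $(j_k,\lambda_k)$ a *schedule*.

De Pierro and Helou Neto (2009) proposed a cyclic schedule with $\lambda_k=1$ on the constraints and with vanishing, nonsummable parameters on the objective. They proved, under boundedness assumptions, that it approaches the solution set. Their method extends the strong underrelaxation of Censor et al. (1983) from least squares to constrained problems, and they list the use of dual variables among the directions left open. Dual variables can bring speed: Hildreth's method, for instance, converges linearly (Iusem and De Pierro, 1990). Without them, the rates we know of are polynomial in the number of steps, apart from special situations such as sharp minima (compare Goffin, 1977).

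This raises a question. Is slow convergence the price of acting on one block at a time while storing only $x_k$?

We answer it for *regular* problems. These are analytic near the solution and satisfy linear independence of the active normals, strict complementarity and second order sufficiency. The answer depends on the range of the parameters.

- If $m+n\ge3$, there is a regular problem in $\mathbb R^3$ and a starting point for which every schedule with parameters in $[0,2]$ has error at least $c/N^2$ after $N$ steps. This includes schedules chosen with full knowledge of the data (Theorem 1).
- There are schedules with small parameters of both signs, independent of the data, that solve every regular problem to accuracy $\varepsilon$ in $\exp(C(\log\log(1/\varepsilon))^2)$ steps. Here $C=C(m,n)$, and $\varepsilon$ must be below a threshold depending on the problem and on $x_0$ (Theorem 2).

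The second count is smaller than every power of $1/\varepsilon$. The schedule does not know which constraints are active, makes no tests, and stores no multipliers. The result is asymptotic and assumes exact arithmetic. We do not claim that the schedules are practical.

Section 2 reviews earlier work and proves the lower bound. Section 3 describes the method and gives two lemmas on compositions of flows. Section 4 contains the convergence analysis, and Section 5 lists open questions.

## 2. Relaxed projections and gradient flows

Let $P_S$ be the orthogonal projection onto a closed convex set $S$. Every point $P_S(x)+\theta(x-P_S(x))$ with $\theta\ge0$ has the same projection as $x$. Hence

$$t\mapsto P_S(x)+e^{-t}(x-P_S(x))$$

solves $\dot y=-\nabla(\frac12d_S^2)(y)$ for all real $t$. The step (2) is therefore the *exact* gradient flow of its block, with $\lambda=1-e^{-t}$ for a squared distance and $\lambda=t$ for an affine function. We denote this flow by $T_j^t$. Negative times give negative parameters, which move the point away from the set.

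For three or more inconsistent sets, the cycles of unrelaxed projections have no variational characterization (Baillon et al., 2012). Underrelaxed sweeps follow the gradient flow of the least squares function (Baillon et al., 2014), although their cycles need not converge as the parameter vanishes (Cominetti et al., 2019). Combinations of gradient steps and feasibility steps are studied further by Pang (2015) and by Xu and Roshchina (2019). For linear least squares, an auxiliary vector restores linear convergence (Zouzias and Freris, 2013).

Two kinds of earlier results are close to our lower bound. Rajput et al. (2022) and Cha et al. (2023) give lower bounds for unconstrained incremental gradient methods with arbitrary permutations and a constant step. Sheng (1989) and Suzuki (1991) show that a splitting formula with positive times has order at most two. Theorem 1 allows constraints, arbitrary variable parameters and overrelaxation, on one fixed problem.

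### 2.1. Regular problems

We call (1) *regular* if it has a feasible point $x^*$ with the following properties, where $I:=\{i:x^*\notin\operatorname{int}C_i\}$.

**(R1)** Each $f_l$ is real analytic near $x^*$. For $i\in I$, the set $C_i$ has nonempty interior and its boundary is an analytic hypersurface near $x^*$.

For $i\in I$, let $r_i$ be the signed distance to the boundary of $C_i$, positive outside. It is convex, and near $x^*$ it is analytic with unit gradient. Put $\nu_i:=\nabla r_i(x^*)$, $\mathcal N:=\operatorname{span}\{\nu_i:i\in I\}$ and $\mathcal T:=\mathcal N^\perp$.

**(R2)** The $\nu_i$ are linearly independent, and $-\nabla f(x^*)=\sum_{i\in I}\mu_i\nu_i$ with all $\mu_i>0$.

**(R3)** The matrix $H:=\nabla^2f(x^*)+\sum_{i\in I}\mu_i\nabla^2r_i(x^*)$ is positive definite on $\mathcal T$.

Then $x^*$ is the unique solution. The set $I$ may be empty.

Suppose that (R1)–(R3) hold with general convex functions $f_l$. Minimizing $\sum_l t_l$ under the added constraints $f_l(x)\le t_l$ is then a regular problem of the form (1). Its steps use projections onto the epigraphs of the $f_l$.

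### 2.2. The classical range of parameters

**Theorem 1.** *Let $m\ge1$ and $m+n\ge3$. There are a regular problem in $\mathbb R^3$, whose objective blocks are squared distances, a point $x_0$ and $c>0$ with the following property. Every sequence generated by (2) with all $\lambda_k\in[0,2]$ satisfies*
$$\|x_N-x^*\|\ge c/N^2\qquad(N\ge1).$$

**Proof:** Select three blocks, at least one from the objective, and label them $i=1,2,3$. For all other blocks use the set $\mathbb R^3$.

Write $x=(u,w)\in\mathbb R^2\times\mathbb R$. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $e_i'$ be a unit vector orthogonal to $e_i$. Put $c_i=1.1e_i$ for an objective block and $c_i=e_i$ for a constraint. Block $i$ uses the set $S_i=\{h_i\le1\}$, where
$$
h_i(u,w)=\|u-c_i\|^2+a\left(e^{\langle e_i',u\rangle^2-w}+w-1\right).
$$
The number $a>0$, and a number $\delta>0$ used below, are sufficiently small absolute constants.

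The term multiplied by $a$ is nonnegative, and $h_i$ is analytic with positive definite Hessian. The point of $S_i$ nearest to the origin is $(c_i-e_i,0)$, with outer normal $(-e_i,0)$. So (R1) and (R2) hold at $x^*=0$, with multipliers $0.1$. The squared distance to a body with positive curvature has positive definite Hessian outside the body, which gives (R3). We take $x_0=(0,1)$.

*1. An invariant region.* Let
$$\Omega=\{(u,w):\ \|u-c_j\|\le2.95\ (j=1,2,3),\ \ 0\le w\le1\}.$$
Take $x=(u,w)\in\Omega\setminus S_i$. Write $x=y+d\,\mathbf n$, where $y=(u',w')=P_{S_i}(x)$ and $\mathbf n$ is the unit outer normal at $y$. Put $s=\langle e_i',u'\rangle\in[-1,1]$.

The last coordinate of $\nabla h_i(y)$ is $a(1-e^{s^2-w'})$, which has the sign of $w'-s^2$. Hence $w'$ lies between $s^2$ and $w$, and so in $[0,1]$. It follows that $\|u'-c_i\|=1-O(a)$ and $\|\nabla h_i(y)\|=2+O(a)$.

Let $v$ be the unit vector along $u'-c_i$. Then $\mathbf n=(v,0)+O(a)$. The component of $\mathbf n$ along $e_i'$ is $s(1+O(a))$, and its last coordinate is $\beta(w'-s^2)$ with $a/6\le\beta\le2a$.

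A step with $\lambda\in[0,2]$ stays on the segment of points $y+\sigma\mathbf n$, $|\sigma|\le d$. The coordinates $(u,w)$ of such a point satisfy
$$
u-c_i=(1+\sigma)v+O(a),\qquad w-s^2=(1+\sigma\beta)(w'-s^2). \tag{3}
$$
Taking $\sigma=d$ gives $d\le1.95+O(a)$. In particular, $|\langle e_i',u\rangle|\le4|s|$ on the segment. At $\sigma=-d$ we have $\|u-c_i\|\le1+O(a)$, and $w$ lies between $s^2$ and $w'$. Since $\|c_i-c_j\|<1.91$, this endpoint belongs to $\Omega$. By convexity, the whole segment does.

Now parametrize the polygon $x_0,\dots,x_N$ by arc length $\ell\in[0,L]$, and let $s(\ell)$ be the number $s$ of the current edge. The velocity is $-\mathbf n$, so (3) and $w\ge0$ give
$$\dot w\ge\frac a7s^2-3aw.$$
Let $\tilde s$ equal $s$ on $[L-11,L]\cap[0,L]$ and vanish elsewhere, and put $\varepsilon=\|x_N\|$. Integrating, we obtain
$$
\int\tilde s^{\,2}\,d\ell\le Cw(L)\le C\varepsilon. \tag{4}
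$$
We may assume $\varepsilon\le1/2$, so that $L\ge1/2$.

*2. The polygon cannot turn back while $s$ is small.* Let $\ell_0\in[L-\frac12,L]$ satisfy $\|u(\ell_0)\|>2\varepsilon$. Choose $\ell_*\in[0,L]$ maximizing $\|u(\ell)\|-\frac12|\ell-\ell_0|$, and put $R=\|u(\ell_*)\|$. Then $\|u(\ell_0)\|\le R\le5$ and $|\ell_*-\ell_0|\le2R$. Since $u(0)=0$ and $\|u(L)\|\le R/2$, the interval $J=[\ell_*-\delta R,\ell_*+\delta R]$ lies in $[0,L]$. It also lies in $[L-11,L]$.

We claim that $|s|>\delta R$ on a subset of $J$ of measure at least $\delta R/10$. Suppose not, and call $\ell\in J$ *good* if $|s(\ell)|\le\delta R$.

If a good time lies on an edge of block $i$, then $u(\ell_*)$ is within $5\delta R$ of the line $\mathbb Re_i$. So all good times belong to the same block $i$, and $\zeta:=u(\ell_*)/R=\pm e_i+O(\delta)$. At good times we also have $\dot u=-v+O(a)=\pm e_i+O(\delta+a)$.

The last sign is the same at all good times. Indeed, if two edges of block $i$ meet $J$, the later one starts in $J$ at a point outside $S_i$. Then $\|u-c_i\|\ge1-O(\delta+a)$ throughout $J$. As $1+\sigma\ge-0.95-O(a)$, equation (3) forces $1+\sigma>0$ on the parts of these edges in $J$. There $v=(u-c_i)/\|u-c_i\|+O(a)$, which varies by only $O(\delta+a)$.

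Consequently $\langle\zeta,\dot u\rangle$ is at least $0.9$ at all good times, or at most $-0.9$ at all of them. At one endpoint of $J$ we get $\|u\|\ge R+(0.81-0.1)\delta R$. The choice of $\ell_*$ allows at most $R+\delta R/2$. This contradiction proves the claim.

*3. Conclusion.* By the claim, the mean of $|\tilde s|$ over $[\ell_0-3R,\ell_0+3R]$ is at least $\delta^2R/60$. So on $[L-\frac12,L]$ we have
$$\|u\|\le2\varepsilon+60\delta^{-2}M\tilde s,$$
where $M$ is the Hardy–Littlewood maximal operator. Since $M$ is bounded on $L^2(\mathbb R)$, (4) gives $\int_{L-1/2}^L\|u\|^2\le C\varepsilon$.

On a straight piece of length $\ell_k$, the integral of $\|u\|^2$ is at least $\|\dot u\|^2\ell_k^3/12\ge\ell_k^3/13$. There are at most $N$ pieces, of total length $1/2$. Hence $C\varepsilon\ge1/(104N^2)$. ∎

## 3. Convex constrained optimization: a method with signed underrelaxation

Negative times make the steps invertible, so they allow changes of coordinates. Write $\exp(tZ)$ for the flow of a vector field $Z$. For a local diffeomorphism $g$, put $g^*Z:=(Dg)^{-1}Z\circ g$. Then
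$$
\exp(t\,g^*Z)=g^{-1}\circ\exp(tZ)\circ g. \tag{5}
$$
Negative times also allow accurate approximation of the flow of a sum of analytic fields.

If no constraint is active, the second fact is enough. Active constraints cause two further difficulties.

First, the field $-\nabla F_{m+i}$ of an active constraint has a kink at $x^*$. We avoid it by working with a displaced copy of the problem. Its solution $\Theta_\eta(x^*)$ lies strictly outside all active constraints.

Second, every fixed penalty has its minimizer at the wrong point. We construct a composition $g$ of constraint flows that fixes the active manifold and, to high accuracy, halves its normal vectors at $x^*$. With $X=-\nabla f$, the field $2X-g^*X$ then almost vanishes at $x^*$. Its difference from $X$ takes the place of the multiplier term.

The method has four phases:

1. Use ordinary underrelaxed sweeps to reach a point $x$ near $x^*$ and just outside the active constraints.
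2. Move from $x$ to $\Theta_\eta(x)$.
3. In the displaced copy, follow $2X-g^*X$ together with a penalty field.
4. Undo all but an exponentially small part of the displacement.

We need product formulas of high order. The recursion of Suzuki (1990) has length exponential in the order. Murota et al. (2026) address the reduction of the resulting overhead to a polylogarithmic one in Hamiltonian simulation. For completeness we prove a version that applies directly to nonlinear fields, and we claim no priority for its length bound. Its extrapolation step follows the idea of the well-conditioned formulas of Low et al. (2019).

The Lagrange weights at $0$ for the nodes $1^2,\dots,D^2$ are
$$
\gamma_j=\prod_{l\ne j}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j-1}(D!)^2}{(D-j)!\,(D+j)!},\qquad|\gamma_j|\le2. \tag{6}
$$
Thus $\sum_j\gamma_j\pi(j^2\eta)=\pi(0)$ for every $\eta$ and every polynomial $\pi$ of degree less than $D$.

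**Lemma 1.** *There is an absolute constant $C$ such that, for each $Q\ge2$, some $\Lambda=\Lambda(Q)$ with $Q\le\Lambda\le\exp(C(\log Q)^2)$ has the following property. For noncommuting indeterminates $Z_1,\dots,Z_J$, some product of at most $J\Lambda$ factors $e^{aZ_j}$, with $a\in[-1,1]$, agrees with $e^{Z_1+\dots+Z_J}$ in all degrees less than $Q$.*

**Proof:** Call any product of such factors a *formula*. For $u\in[0,1]$, let $S(u)$ be the formula $S$ with all coefficients multiplied by $u$. Put $Z=\sum_jZ_j$. The formula $e^{Z_1}\cdots e^{Z_J}$ is correct in degrees less than $2$.

Suppose $S$ is correct in degrees less than $r$, and put $D=2r$. It suffices to build a formula that is correct in degrees less than $D$ and is $O(D^6)$ times as long. We compute modulo terms of degree at least $D$. If $E$ and $E'$ have no terms of degree less than $r$, then $(1+E)(1+E')\equiv1+E+E'$.

*Real multiples.* Let $0<c<1$, and let $\Phi$ be the Taylor polynomial of degree $D$ of $(1-\zeta)^c$. Its nonconstant coefficients are negative and their sum exceeds $-1$, so $\Phi$ has no zero in the closed unit disc. Following a classical device, consider the self-reciprocal polynomial
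$$\Psi(\zeta)=\Phi(\zeta)+\zeta^{2D+1}\Phi(1/\zeta).$$
By the maximum principle, its second term is smaller in modulus than its first in the open disc. So all $2D+1$ zeros of $\Psi$ have the form $e^{i\theta_k}$ with $\theta_k$ real.

From $\log\Psi=c\log(1-\zeta)+O(\zeta^{D+1})$ we get $\sum_k\cos j\theta_k=c$ for $1\le j\le D$. Expanding in Chebyshev polynomials, $\sum_ko(\cos\theta_k)=c\,o(1)$ for every odd polynomial $o$ of degree at most $D$. With $u_k=(1+\cos\theta_k)/2$, this reads
$$\sum_k\big(\pi(u_k)-\pi(1-u_k)\big)=c\big(\pi(1)-\pi(0)\big)\qquad(\deg\pi\le D).$$
So if $W=1+E$ is a formula and $E$ has no terms of degree less than $r$, then
$$\prod_kW(u_k)W(1-u_k)^{-1}\equiv1+cE.$$
Using also repetitions and inverses, we obtain for every $|c|\le6$ a formula $W^{[c]}\equiv1+cE$ that is $O(D)$ times as long as $W$.

*Extrapolation.* Write $\log S=Z+\sum_{j\ge r}L_j$, with $L_j$ homogeneous of degree $j$. Then
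$$S_k:=S(1/k)^k=\exp\Big(Z+\sum_{j\ge r}k^{1-j}L_j\Big)$$
is, in our truncation, a polynomial in $1/k$ of degree less than $D$. Its value at $0$ is $e^Z$.

Take $k_j=\lfloor D^4/j^2\rfloor$ for $1\le j\le D$. The Lagrange weights at $0$ for the nodes $1/k_j$ are $c_j=\prod_{l\ne j}k_j/(k_j-k_l)$. The numbers $D^4/j^2$ are at least $D$ apart, so (6) gives $|c_j|\le2(1-1/D)^{1-D}<6$. Since $\sum_jc_j=1$,
$$
S\prod_{j=1}^D\big(S^{-1}S_{k_j}\big)^{[c_j]}\equiv\sum_jc_jS_{k_j}\equiv e^Z .
$$
This formula is $O(D\cdot D\cdot D^4)$ times as long as $S$. ∎

All holomorphic fields below are real at real points.

**Lemma 2.** *Let $Z_1,\dots,Z_J$ be holomorphic and bounded by $K$ on the complex ball of radius $\rho$ about a real point $x$. Put $L=J\Lambda$, and suppose $KL|t|\le\rho/8$ and $0\le L\epsilon\le\rho/8$. Let the maps $U_{j,s}$ satisfy*
$$\|U_{j,s}(y)-\exp(sZ_j)y\|\le\epsilon$$
*for $|s|\le|t|$ and real $y$ with $\|y-x\|\le L(K|t|+\epsilon)$. Starting from $x$, apply $U_{j,at}$ for each successive factor $e^{aZ_j}$ of Lemma 1. The result is within $\rho2^{-Q}+2L\epsilon$ of $\exp(t\sum_jZ_j)x$.*

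**Proof:** First use exact flows and a complex time $\tau$ with $|\tau|\le\rho/(4KL)$. Both the composition and the flow of the sum stay within $\rho/4$ of $x$. Their Taylor series in $\tau$ are the Lie series obtained by reading the $Z_j$ as derivations. By Lemma 1 their difference is $O(\tau^Q)$, and Schwarz's lemma bounds it by $\rho2^{-Q}$ at $\tau=t$.

Each perturbed step has length at most $K|t|+\epsilon$, so the hypothesis applies at every step. On the ball of radius $\rho/2$ we have $\|DZ_j\|\le2K/\rho$. By Gronwall's inequality, each of the at most $L$ errors is amplified by at most $e^{1/4}$. ∎

## 4. Convergence analysis

We begin with some conventions. Translate so that $x^*=0$. For an integer $\kappa\ge2$, let $\mathcal P_\kappa$ be the class of regular problems with $p\le\kappa$ such that:

- the functions $f_l-f_l(0)$ and $r_i$ ($i\in I$) extend holomorphically to the complex ball of radius $1/\kappa$, with modulus at most $\kappa$;
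- the real ball of radius $1/\kappa$ lies in $C_i$ for $i\notin I$;
- $1/\kappa\le\mu_i\le\kappa$ for $i\in I$;
- the Gram matrix of the $\nu_i$, and the form $H$ on $\mathcal T$, have eigenvalues at least $1/\kappa$.

These classes increase with $\kappa$ and exhaust the regular problems. Until Theorem 2 we fix $\kappa$, assume $\|x_0\|\le\kappa$, and take $Q$ large in terms of $\kappa,m,n$. All estimates are uniform over $\mathcal P_\kappa$. The constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa,m,n$.

A quantity is *moderate* if it is at most $C\Lambda(Q)^D$, with $D$ depending only on $m,n$. It is *negligible* if it is at most $2^{-Q}$ times a moderate quantity.

A *word* is a finite composition of steps $T_j^t$ with $|t|\le1$. The indices and times in our words depend on $m,n,\kappa,Q$ and on the displayed parameters. They never depend on the problem in $\mathcal P_\kappa$ or on the current point.

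Define the analytic fields
$$
X_l=-\nabla f_l,\qquad X=\sum_lX_l,\qquad G_i=-r_i\nabla r_i\ \ (i\in I),\qquad G_i=0\ \ (i\notin I).
$$
They coincide with the negative gradients of the blocks on
$$\mathcal O=\{x:\ \|x\|<1/\kappa,\ \ r_i(x)>0\text{ for all }i\in I\}.$$
As long as their orbits remain in $\mathcal O$, their flows are therefore steps of (2). Convexity gives $r_i(x)\ge\langle\nu_i,x\rangle$.

Put $A_i=-DG_i(0)$, which equals $\nu_i\nu_i^{\mathsf T}$ for $i\in I$ and $0$ otherwise. The matrix $B=\sum_iA_i$ vanishes on $\mathcal T$, and its eigenvalues on $\mathcal N$ lie in $[1/\kappa,n]$. If $I$ is empty, statements about $\mathcal N$ are vacuous.

The first phase uses the classical exterior penalty path (Fiacco and McCormick, 1968).

**Lemma 3.** *There is a constant $C_0\ge1$ such that, for $0<\alpha\le c$, a word of length $O(\alpha^{-7})$ maps $x_0$ to a point $x$ with*
$$
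\|x\|\le C_0\alpha,\qquad\langle\nu_i,x\rangle\ge\alpha/(2\kappa)\quad(i\in I). \tag{7}
$$

**Proof:** Consider the system $\nabla f(x)+\sum_{i\in I}\beta_i\nabla r_i(x)=0$, $r_i(x)=\alpha\beta_i$. At $\alpha=0$ it has the solution $(0,\mu)$. By (R2) and (R3), its Jacobian there has a uniformly bounded inverse. The implicit function theorem gives a solution with $x_\alpha=O(\alpha)$ and $r_i(x_\alpha)=\alpha\mu_i+O(\alpha^2)$. So $x_\alpha\in\mathcal O$, and $x_\alpha$ minimizes the convex function
$$F=\alpha f+\tfrac12\sum_id_{C_i}^2.$$

On the ball of radius $\alpha/(4\kappa)$ about $x_\alpha$, both (7) and $r_i\ge\alpha\mu_i/2$ hold. Since $f$ and the $r_i$ are convex, on that ball
$$
\nabla^2F\succeq\frac\alpha2\Big(\nabla^2f+\sum_{i\in I}\mu_i\nabla^2r_i+\sum_{i\in I}\nabla r_i\nabla r_i^{\mathsf T}\Big)=\frac\alpha2\big(H+B+O(\alpha)\big)\succeq c\alpha\,\mathrm{Id}.
$$
Hence $F-F(x_\alpha)\ge c\alpha^3$ outside the concentric ball of radius $\alpha/(8\kappa)$.

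Along the gradient flow of $F$ from $x_0$, the distance to $x_\alpha$ does not increase, and $F-F(x_\alpha)\le\|x_0-x_\alpha\|^2/(2t)$. The flow is therefore in the smaller ball at a time $t_1=C\alpha^{-3}$.

A sweep with times $\alpha h$ on the objective blocks and $h$ on the constraints is nonexpansive. The block gradients are Lipschitz, so at points of the trajectory a sweep differs from the time $h$ flow by $O(h^2)$. With $h$ a small multiple of $\alpha^4$, the total error after $t_1/h$ sweeps is $O(t_1h)\le\alpha/(8\kappa)$. ∎

Next we construct a field that points out of all active constraints. Since $X(0)=\sum_{i\in I}\mu_i\nu_i$, the solution $b\in\mathcal N$ of $Bb=X(0)$ satisfies $\langle\nu_i,b\rangle=\mu_i$. Choose a polynomial $\pi$, of degree $d$, close enough to $1/t$ on $[1/\kappa,n+1]$. After enlarging $C_0$, the vector $v=\pi(B)X(0)$ satisfies, throughout $\mathcal P_\kappa$,
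$$
\|v\|\le C_0,\qquad\langle\nu_i,v\rangle\ge1/(2\kappa)\quad(i\in I). \tag{8}
$$

Put $s_0=1/(400\kappa C_0(d+1))$. We have $A_i=(e^{s_0A_i}-\mathrm{Id})/(e^{s_0}-1)$, and $e^{s_0A_i}$ is the inverse Jacobian of $\exp(s_0G_i)$ at $0$. Expanding gives
$$\pi(B)=\sum_\phi b_\phi\,D\phi(0)^{-1},$$
where $\phi$ runs over compositions of at most $d$ of the maps $\exp(s_0G_i)$, $1\le i\le n$. The coefficients $b_\phi$ are independent of the data. Define
$$
V=\sum_\phi\sum_lb_\phi\,\phi^*X_l,\qquad\Theta_t=\exp(tV).
$$
The field $V$ is holomorphic and bounded on a ball of constant radius, and $V(0)=v$. Hence
$$
\Theta_t(z)=z+tv+O\big(|t|(\|z\|+|t|)\big). \tag{9}
$$
Finally, put
$$\Gamma(\sigma)=\{x:\ \|x\|\le2C_0\sigma,\ \ \langle\nu_i,x\rangle\ge\sigma/(8\kappa)\text{ for }i\in I\}.$$

**Lemma 4.** *For $\sigma_0,\sigma_1\in[2^{-Q/2},2/Q]$ there is a word $w_{\sigma_0,\sigma_1}$ of moderate length with the following property. If*
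$$
\Theta_{\sigma-\sigma_0}(x)\in\Gamma(\sigma)\quad\text{for all }\sigma\text{ between }\sigma_0\text{ and }\sigma_1, \tag{10}
$$
*then $\|w_{\sigma_0,\sigma_1}(x)-\Theta_{\sigma_1-\sigma_0}(x)\|$ is negligible. Condition (10) holds in each of these cases:*

*(a) $x$ satisfies (7) and $\alpha=\sigma_0\le\sigma_1$;*

*(b) $x=\Theta_{\sigma_0}(z)$ with $\|z\|\le\min(\sigma_0,\sigma_1)/(8\kappa)$.*

**Proof:** Cases (a) and (b) follow from (8) and (9), because the remainder in (9) is $O(\sigma^2)$ and $\sigma\le2/Q$.

Let $y\in\Gamma(\sigma)$. The ball of radius $\sigma/(16\kappa)$ about $y$ lies in $\mathcal O$, and $\|G_i\|\le3C_0\sigma$ on it. Start within $\sigma/(32\kappa)$ of $y$ and follow the flows that make up $\phi^{-1}\circ\exp(tX_l)\circ\phi$. Inside that ball, the distance travelled is at most
$$6ds_0C_0\sigma+C|t|.$$
This is less than $\sigma/(32\kappa)$ when $|t|\le c\sigma$, so the orbit never leaves the ball. By (5), for these starting points and times, the flow of each summand of $V$ is exactly a word of bounded length.

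Apply Lemma 2 with $\epsilon=0$ and with constant $J,K,\rho$. For $|t|\le c\sigma/\Lambda$, we get a word of length $O(\Lambda)$ that approximates $\Theta_t$ to within $C2^{-Q}$, at all points within $\sigma/(64\kappa)$ of $y$.

Pass from $\sigma_0$ to $\sigma_1$ by increments of relative size at most $c/\Lambda$, using these words in succession. This takes $O(\Lambda Q)$ increments. Near $0$, the map $\Theta_t$ has Lipschitz constant $e^{C|t|}$. By induction, the distance to the curve in (10) remains $O(\Lambda Q2^{-Q})$. This is smaller than $2^{-Q/2}/(64\kappa)$, so each word is applied where its estimate is valid. ∎

From now on $\eta=Q^{-3}$. For a word $w$, put
$$\hat w=\Theta_{-\eta}\circ w\circ\Theta_\eta.$$
Concatenating words composes these maps. We say that a map is *imitated* on a set if it differs there by a negligible amount from $\hat w$, for some word $w$ of moderate length.

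The next proposition removes the kinks. In the displaced copy, the flow of $G_i$ is available on both sides of the boundary of $C_i$.

**Proposition 1.** *There is a moderate $K_1$ such that, for $Z\in\{X_1,\dots,X_m,G_1,\dots,G_n\}$ and $|t|\le1/K_1$, the map $\exp(tZ)$ is imitated on the real ball $\|z\|\le1/K_1$. The bounds are uniform in $t$.*

**Proof:** The field $Z^\sigma=\Theta_\sigma^*Z$ is holomorphic and bounded in $(\sigma,z)$ on a complex neighborhood of $(0,0)$ of constant size.

Let $\sigma=j^2\eta$ with $1\le j\le Q$, so that $\eta\le\sigma\le1/Q$. Take $\|z\|,|t|\le c\eta$. Starting at $\Theta_\eta(z)$, apply $w_{\eta,\sigma}$, then the step of time $t$ for the block of $Z$, and then $w_{\sigma,\eta}$.

By Lemma 4(b), the first word reaches $\Theta_\sigma(z)\in\Gamma(\sigma)$ up to a negligible error. The middle step stays in $\mathcal O$, so it equals $\exp(tZ)$. By (5), its result is $\Theta_\sigma(z')$, where $z'$ differs negligibly from $\exp(tZ^\sigma)z$. For $c$ small we have $\|z'\|\le\eta/(8\kappa)$, so Lemma 4(b) applies to the last word. Thus $\exp(tZ^\sigma)$ is imitated for $\|z\|,|t|\le c\eta$.

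Now use (6) with $D=Q$. Taylor's formula in $\sigma$ gives, on a ball of constant radius,
$$
\Big\|Z-\sum_{j=1}^Q\gamma_jZ^{j^2\eta}\Big\|\le CQ\,(C/Q)^Q\le2^{-Q}.
$$
Apply Lemma 2 to the $Q$ summands, using the imitations just constructed. It shows that the flow of their sum is imitated for $\|z\|\le c'\eta$ and $|t|\le c'\eta/(Q\Lambda)$. By Gronwall's inequality, so is the flow of $Z$. ∎

We turn to the map that replaces the multipliers. Its construction makes the unknown normals nearly orthogonal by conjugations alone. The first stage follows the gradient flow of the frame potential of Benedetto and Fickus (2003). The second is related to the orthogonalization iteration of Björck and Bowie (1971). The recursive use of group commutators is familiar from the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006).

**Lemma 5.** *There is a composition $g$ of a moderate number of flows $\exp(tG_i)$, $|t|\le1$, with indices and times independent of the data, such that:*

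*(a) the Jacobians at $0$ of all initial segments of $g$, and their inverses, have moderate norm;*

*(b) $Dg(0)^{-1}=2\,\mathrm{Id}+O(2^{-Q})$ on $\mathcal N$.*

**Proof:** Start with $\varphi_i^t=\exp(-tG_i)$. A *round* with parameter $\tau\in(0,1]$ replaces, simultaneously for all $i$,
$$
\varphi_i^t\quad\text{by}\quad\psi_i\circ\varphi_i^t\circ\psi_i^{-1},\qquad\psi_i=\prod_{j\ne i}\varphi_i^\tau\circ\varphi_j^\tau\circ\varphi_i^{-\tau}\circ\varphi_j^{-\tau}.
$$
All these maps fix $0$. Their Jacobians at $0$ preserve $\mathcal N$ and are the identity on $\mathcal T$, so we restrict matrices to $\mathcal N$. After any number of rounds, $D\varphi_i^t(0)=e^{tE_i}$, where $E_i$ is conjugate to $A_i$. So $E_i$ is an idempotent of rank one for $i\in I$, and is zero otherwise. Put
$$S=\sum_iE_i,\qquad\delta=\max_{i\ne j}\|E_iE_j\|,$$
with $\delta=0$ if $n\le1$.

*First stage.* For small $\tau$, a round changes $E_i$ by $\tau^2[[E_i,S],E_i]+O(\tau^3)$. It is therefore a consistent one-step scheme, with step $\tau^2$, for the equation $\dot E_i=[[E_i,S],E_i]$.

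The solution starting at the $A_i$ has the form $E_i=u_iu_i^{\mathsf T}$ for $i\in I$, where the $u_i$ are unit vectors and
$$\dot u_i=\langle Su_i,u_i\rangle u_i-Su_i.$$
Let $\Delta=\sum_{i\ne j}\langle u_i,u_j\rangle^2$, and let $\mathsf G$ be the Gram matrix of the $u_i$. Differentiation gives
$$
\dot\Delta=-4\sum_i\|\dot u_i\|^2,\qquad\frac d{dt}\log\det\mathsf G=2(\operatorname{tr}S^2-\operatorname{tr}S)=2\Delta .
$$
The determinant starts at $\kappa^{-n}$ or more and never exceeds $1$. Hence $\Delta(t)\le n\log\kappa/(2t)$. The scheme converges on bounded time intervals, uniformly in the data. So for any $\delta_0>0$, a fixed number of rounds with a fixed small $\tau$ achieves $\|E_i\|\le3/2$ and $\delta\le\delta_0$ throughout $\mathcal P_\kappa$.

*Second stage.* Now take $\tau=\log2$, so that $e^{\tau E_i}=\mathrm{Id}+E_i$ and $e^{-\tau E_i}=\mathrm{Id}-E_i/2$. While $\|E_i\|\le2$, the constants in the next computation depend only on $n$.

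If $i\ne j$ and $j\ne k$, then $E_iE_jE_k=(E_iE_j)(E_jE_k)=O(\delta^2)$. Each group commutator in $\psi_i$ therefore has Jacobian
$$
\mathrm{Id}+[E_i,E_j](\mathrm{Id}-E_i/2)(\mathrm{Id}-E_j/2)=\mathrm{Id}+\tfrac12[E_i,E_j]+O(\delta^2).
$$
The new idempotents are
$$
E_i^+=E_i-\tfrac12\sum_{j\ne i}(E_iE_j+E_jE_i)+O(\delta^2).
$$
For $i\ne k$ this gives
$$E_i^+E_k^+=\big(1-\tfrac12-\tfrac12\big)E_iE_k+O(\delta^2)=O(\delta^2).$$
Choose $\delta_0$ small in terms of $n$. Then the norms remain at most $2$, and $\lceil\log_2Q\rceil$ rounds give $\delta\le2^{-Q}$.

At this point $S^2-S=O(\delta)$, so each eigenvalue of $S$ is close to $0$ or $1$. Since $\operatorname{tr}S=\dim\mathcal N$, all are close to $1$. The norm of $S$ is bounded and $\dim\mathcal N\le n$, so $S^{-1}$ is bounded and $S=\mathrm{Id}+O(\delta)$. Put
$$g=\varphi_1^{-\log2}\circ\dots\circ\varphi_n^{-\log2}.$$
Then $Dg(0)^{-1}=\mathrm{Id}+S+O(\delta)$, which proves (b).

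Each new $\varphi_i^t$ consists of at most $8n$ maps from the previous round, so the length of $g$ is moderate. An initial segment consists of at most $8n$ complete maps from the previous round and an initial segment of one more. In the second stage, the Jacobians of complete maps and their inverses have norm at most $5$. So each round of that stage multiplies the bound in (a) by at most $5^{8n}$. The first stage contributes a constant factor. This proves (a). ∎

**Proposition 2.** *There are a moderate $K_2$ and a word $w_*$ of moderate length such that $\|\hat w_*(z)\|$ is negligible whenever $\|z\|\le1/K_2$.*

**Proof:** In this proof, *small* means bounded by the reciprocal of a suitably large moderate number.

*1. The map $g$ can be imitated.* Subdivide its flows to write $g=g_L\circ\dots\circ g_1$, with $L$ moderate and all times at most $1/K_1$ in modulus. Let $J_k$ be the Jacobian at $0$ of $g_k\circ\dots\circ g_1$, with $J_0=\mathrm{Id}$. By Lemma 5(a), $\|J_k^{\pm1}\|\le K$ for a moderate $K$.

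The maps $\chi_k=J_k^{-1}\circ g_k\circ J_{k-1}$ fix $0$ and satisfy
$$\|D\chi_k(z)-\mathrm{Id}\|\le CK^3\|z\|$$
for complex $z$ with $\|z\|\le c/K$. On the ball of radius $\rho=c/(LK^3K_1)$, each has Lipschitz constant at most $1+1/L$. Orbits starting in the ball of radius $\rho/4$ stay in the ball of radius $\rho$, even with negligible errors at each step. These errors are amplified by a factor less than $3$.

So $g$ is holomorphic on a small ball, with a moderate Lipschitz constant, and by Proposition 1 it is imitated at the real points of that ball. The same argument applies to $g^{-1}$, whose initial segments have Jacobians $J_kJ_L^{-1}$. Consequently each $g^*X_l$ is holomorphic with a moderate bound on a small ball. By (5), its flow is imitated for small $z$ and $t$.

*2. A field that almost vanishes at the solution.* Put $Y=2X-g^*X$. Since $X(0)\in\mathcal N$, Lemma 5(b) gives $Y(0)=O(2^{-Q})$.

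Let $\mathcal M=\{y:r_i(y)=0\text{ for }i\in I\}$. For $i\in I$, the map $\exp(tG_i)$ fixes each $y\in\mathcal M$ near $0$, with Jacobian
$$\mathrm{Id}+(e^{-t}-1)\nabla r_i(y)\nabla r_i(y)^{\mathsf T}.$$
Hence the range of $Dg(y)^{-1}-\mathrm{Id}$ lies in the span of the $\nabla r_i(y)$. On $\mathcal M$ near $0$ we can therefore write
$$
Y(y)=-\nabla f(y)-\sum_{i\in I}\beta_i(y)\nabla r_i(y),
$$
with smooth functions $\beta_i$. Evaluating at $0$ gives $\beta_i(0)=\mu_i+O(2^{-Q})$. Differentiating in a direction $u\in\mathcal T$ gives
$$
\langle DY(0)u,u\rangle=-\langle Hu,u\rangle+O(2^{-Q})\|u\|^2\le-\|u\|^2/(2\kappa).
$$

*3. Contraction.* By Cauchy's estimate, $\|DY(0)\|\le K'$ for a moderate $K'$ independent of the data. Put
$$
W=Y+\omega\sum_iG_i,\qquad\omega=\kappa(4\kappa K'^2+K'+1).
$$
Then $DW(0)=DY(0)-\omega B$. For $z=u+u'$ with $u\in\mathcal T$ and $u'\in\mathcal N$,
$$
\langle DW(0)z,z\rangle\le-\frac{\|u\|^2}{2\kappa}+2K'\|u\|\|u'\|+\Big(K'-\frac\omega\kappa\Big)\|u'\|^2\le-\frac{\|z\|^2}{4\kappa}.
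$$
The second derivatives of $W$ are moderate on a small ball. On a smaller one, therefore,
$$\langle W(z),z\rangle\le-\|z\|^2/(8\kappa)+C2^{-Q}\|z\|.$$

Apply Lemma 2 to the fields $2X_l$, $-g^*X_l$ and $\omega G_i$, whose sum is $W$. We obtain a moderate $K_2$, a time $t>0$ with $1/t$ moderate, and a word $w$ that imitates $\exp(tW)$ on $\|z\|\le1/K_2$. On this ball,
$$\|\hat w(z)\|\le e^{-t/(8\kappa)}\|z\|+\epsilon,$$
with $\epsilon$ negligible. In particular, the ball is invariant under $\hat w$.

Let $w_*$ consist of $\lceil8\kappa Q/t\rceil$ repetitions of $w$. Its length is moderate, and $\|\hat w_*(z)\|\le e^{-Q}+C\epsilon/t$ is negligible. ∎

We can now prove the main result.

**Theorem 2.** *Fix $m$, $n$, and which objective blocks are affine, the others being half squared distances. There is a constant $C=C(m,n)$ and, for every integer $q\ge2$, a schedule with*
$$N_q\le\exp\big(C(\log q)^2\big)\ \text{ steps},\qquad|\lambda_k|\le1/q,$$
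*that has the following property. For every regular problem (1), in any dimension, and every starting point $x_0$, there is $q_0$ such that for all $q\ge q_0$ the iteration (2) with the $q$-th schedule gives*
$$\|x_{N_q}-x^*\|\le2^{-q}.$$

**Proof:** First fix $\kappa$ and take $Q=3q$. Put $\alpha=\min\{\eta,1/(2C_0K_2)\}$, so that $1/\alpha$ is moderate. Apply four words in succession.

1. The word of Lemma 3 maps $x_0$ to a point $x$ satisfying (7).
2. By Lemma 4(a), the word $w_{\alpha,\alpha+\eta}$ maps $x$ to a point $\Theta_\eta(z_0)$ with $\|z_0-x\|$ negligible. Thus $\|z_0\|\le1/K_2$.
3. By Proposition 2, the word $w_*$ maps this point to $\Theta_\eta(z_1)$, with $\|z_1\|$ negligible.
4. Put $\sigma=2^{-Q/2}$. Then $\|z_1\|\le\sigma/(8\kappa)$. By Lemma 4(b), the word $w_{\eta,\sigma}$ ends within a negligible distance of $\Theta_\sigma(z_1)$.

By (9), the final point has norm $O(2^{-3q/2})$. Split each step into $2q$ steps of equal time. This leaves the map unchanged and ensures $|\lambda_k|\le1/q$.

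The total length is moderate, that is, at most $C_\kappa\Lambda(3q)^D$ with $D=D(m,n)$. By Lemma 1, there is a threshold $q_0(\kappa)$ beyond which the error is at most $2^{-q}$ and the length is at most $\exp(C(\log q)^2)$, with $C$ independent of $\kappa$. This holds for all problems in $\mathcal P_\kappa$ and all $x_0$ with $\|x_0-x^*\|\le\kappa$.

It remains to remove $\kappa$ from the schedule. We may take $q_0(\kappa)$ to be a strictly increasing sequence of integers. For a given $q$, use the construction with the largest $\kappa$ such that $q_0(\kappa)\le q$, or the empty schedule if there is none. This $\kappa$ tends to infinity with $q$. Since the classes $\mathcal P_\kappa$ increase and exhaust the regular problems, every regular problem and every starting point are covered for all large $q$. ∎

**Remark:** The problem of Theorem 1 is regular. On that one problem, parameters in $[0,2]$ need at least $c\,\varepsilon^{-1/2}$ steps even when they are chosen from the data. The data-independent schedules of Theorem 2 need $\varepsilon^{-o(1)}$ steps.

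## 5. Concluding remarks and future directions

For regular problems with three or more blocks, the polynomial worst-case cost of (2) comes from the restriction $\lambda_k\in[0,2]$. Storing a single vector does not force it. With small negative parameters, a fixed sequence of relaxed projections can supply the correction that Lagrange multipliers normally provide.

Our step count is polynomial in the length $\Lambda(Q)$ of Lemma 1. Any version of that lemma with $\Lambda$ polynomial in $Q$ would therefore give a count polylogarithmic in $1/\varepsilon$. The constants are very large, and we have not estimated the threshold $q_0$.

Several questions are left open:

- Is there a polynomial lower bound for general convex sets when parameters of both signs are allowed?
- Can strict complementarity or linear independence be dropped, at least for polyhedra?
- Does Theorem 2 hold with explicit gradient steps on general analytic blocks, in place of projections onto their epigraphs?
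- Is the exponent in Theorem 1 attained by a data-independent schedule with parameters in $[0,2]$ when constraints are active?

## References

Baillon, J.-B., Combettes, P.L., Cominetti, R., 2012. There is no variational characterization of the cycles in the method of periodic projections. *Journal of Functional Analysis* 262, 400–408.

Baillon, J.-B., Combettes, P.L., Cominetti, R., 2014. Asymptotic behavior of compositions of under-relaxed nonexpansive operators. *Journal of Dynamics and Games* 1, 331–346.

Benedetto, J.J., Fickus, M., 2003. Finite normalized tight frames. *Advances in Computational Mathematics* 18, 357–385.

Björck, Å., Bowie, C., 1971. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis* 8, 358–364.

Censor, Y., Eggermont, P.P.B., Gordon, D., 1983. Strong underrelaxation in Kaczmarz's method for inconsistent systems. *Numerische Mathematik* 41, 83–92.

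Cha, J., Lee, J., Yun, C., 2023. Tighter lower bounds for shuffling SGD: random permutations and beyond. *International Conference on Machine Learning*. arXiv:2303.07160.

Cominetti, R., Roshchina, V., Williamson, A., 2019. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. *Optimization* 68, 3–12.

Dawson, C.M., Nielsen, M.A., 2006. The Solovay–Kitaev algorithm. *Quantum Information and Computation* 6, 81–95.

De Pierro, A.R., Helou Neto, E.S., 2009. From convex feasibility to convex constrained optimization using block action projection methods and underrelaxation. *International Transactions in Operational Research* 16, 495–504.

Fiacco, A.V., McCormick, G.P., 1968. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York.

Goffin, J.-L., 1977. On convergence rates of subgradient optimization methods. *Mathematical Programming* 13, 329–347.

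Iusem, A.N., De Pierro, A.R., 1990. On the convergence properties of Hildreth's quadratic programming algorithm. *Mathematical Programming* 47, 37–51.

Low, G.H., Kliuchnikov, V., Wiebe, N.,2019. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

Murota, K., Dai, J.W., Koczor, B., 2026. Product formulae with exponentially improved overhead. arXiv:2611.37887.

Pang, C.H.J., 2015. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247.

Rajput, S., Lee, K., Papailiopoulos, D., 2022. Permutation-based SGD: is random optimal? *International Conference on Learning Representations*.

Sheng, Q., 1989. Solving linear partial differential equations by exponential splitting. *IMA Journal of Numerical Analysis* 9, 199–212.

Suzuki, M., 1990. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. *Physics Letters A* 146, 319–323.

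Suzuki, M., 1991. General theory of fractal path integrals with applications to many-body theories and statistical physics. *Journal of Mathematical Physics* 32, 400–407.

Xu, H.-K., Roshchina, V., 2019. Projection algorithms for finite sum constrained optimization. arXiv:1901.01680.

Zouzias, A., Freris, N.M., 2013. Randomized extended Kaczmarz for solving least squares. *SIAM Journal on Matrix Analysis and Applications* 34, 773–793.
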